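\documentclass[11pt]{article}

\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\lin}{\mathbf{K}}
\newcommand{\nb}{\mathbf{S}}

\begin{document}

\title{A direct proof of Graham's functional central limit theorem
for a large network with choice of the shortest among several queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}\small
{\em Abstract\/}. In a network of $N$ queues, each customer inspects a fixed number $L$
of them and enters a shortest one. Graham proved that the fluctuations of the empirical
tails around their large $N$ limit converge to an Ornstein-Uhlenbeck process, in a
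weighted $\ell_2$ space with its weak topology. The assumptions are that consecutive
weights are comparable, that the limit initial state is summable for these weights, and
that the initial fluctuations are tight and converge in law. We give a short proof under
exactly these assumptions. One supermartingale bounds the norm of the fluctuations.
Donsker's theorem for Poisson processes and a Gronwall iteration then give the
convergence of each coordinate, and this suffices. No tightness criterion for processes
is checked and no martingale problem is used.
\end{quote}

\section{Introduction}

\subsection{The queuing model}

Fix $\alpha,\beta>0$ and an integer $L\ge1$. There are $N\ge L$ queues, each with
unlimited room and one exponential server of rate $\beta$. At the instants of a Poisson
process of rate $N\alpha$, a new customer inspects a uniformly chosen set of $L$ queues
and enters a shortest one among them. Let $R^N_t(k)$ be the proportion of queues holding
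at least $k$ customers at time $t$. Let $\mathcal V$ be the set of nonincreasing
sequences $v=(v(k))_{k\in\NN}$ with $v(0)=1$ and limit $0$, and $\mathcal V^N$ the
countable subset of those whose terms are multiples of $1/N$.

The process $R^N$ is a Markov chain on $\mathcal V^N$. From the state $r$, the
coordinate $k\ge1$ moves by $\pm1/N$ at rate $NF^N_\pm(r)(k)$, where
\begin{equation}\label{rates}
\begin{gathered}
F^N_+(r)(k)=\alpha\bigl(p_N(r(k-1))-p_N(r(k))\bigr),\qquad
p_N(a)=\prod_{i=0}^{L-1}\frac{Na-i}{N-i},\\
F^N_-(r)(k)=\beta\bigl(r(k)-r(k+1)\bigr).
\end{gathered}
\end{equation}
In each state finitely many rates are nonzero, and their sum is at most
$N(\alpha+\beta)$. We put $F^N=F^N_+-F^N_-$.

\subsection{Laws of large numbers}

For $v$ in $\mathcal V$, define $F_\pm(v)$ by (\ref{rates}) with $a^L$ in place of
$p_N(a)$, and put $F=F_+-F_-$. For each $u_0$ in $\mathcal V$ the system
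\begin{equation}\label{ode}
\dot u_t(k)=F(u_t)(k)
=\alpha\bigl(u_t(k-1)^L-u_t(k)^L\bigr)-\beta\bigl(u_t(k)-u_t(k+1)\bigr),\qquad k\ge1,
\end{equation}
has exactly one solution $u$ with values in $\mathcal V$; see Theorem~1(a) in
Vvedenskaya, Dobrushin and Karpelevich~\cite{VDK} and Theorem~3.3 in Graham~\cite{G00}.
If $R^N_0$ tends to $u_0$ in probability then $R^N$ tends to $u$, by Theorem~2 in
\cite{VDK} and Theorem~3.4 in \cite{G00}; see also Mitzenmacher~\cite{Mi}. We need only
the existence of $u$, which enters the definition of the fluctuation process
\begin{equation}\label{flu}
Z^N=\sqrt N\,(R^N-u).
\end{equation}

\subsection{Central limit theorems}

Theorem~2.4 in Graham~\cite{G03}, which also appears in \cite{G05}, is a functional
central limit theorem (CLT) for $Z^N$ in weighted Hilbert spaces with the weak topology,
for tight and converging initial data. It is restated with all its assumptions as
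Theorem~\ref{fclt} below. The only proof of the full statement that we know is Graham's.
It truncates the initial data and derives moment bounds. It then combines the tightness
criterion of Jakubowski~\cite{Jak} with criteria for finite-dimensional semimartingales,
identifies the limit points by a martingale characterization, and deduces weak uniqueness
from pathwise uniqueness. The finite-dimensional tightness and the identification are
referred to theorems in \cite{EK,JM} and to their proofs.

Later results have other hypotheses and conclusions. Corollary~2.6 in Budhiraja and
Friedlander~\cite{BF} is a CLT for the empirical measure in the norm of $\ell_2$, under
second moment conditions, again by tightness and uniqueness. Theorem~2.3 in Luczak and
Norris~\cite{LN} is a Gaussian approximation with error bounds, for $\alpha<\beta$,
$L\ge2$, sampling with replacement and very rapidly decaying initial states. Theorem~6.1
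in Barbour and Luczak~\cite{BL} gives error bounds in a weighted $\ell_1$ norm for
general population processes, under moment conditions. These last two papers extend the
Poisson time change method of Kurtz~\cite{Ku}, see Chapter~11 in \cite{EK}. They use the
Koml\'os-Major-Tusn\'ady coupling for a number of coordinates growing with $N$, and
separate estimates for the remaining ones.

We also start from Kurtz's method, but need neither a quantitative coupling nor a cut-off
depending on $N$. The main observation is that the drift of $Z^N(k)^2+R^N(k)$ is bounded
by a constant times the sum of the same quantities at $k-1$, $k$ and $k+1$. This yields
a supermartingale which controls at once the norm of $Z^N$, the random clocks and the
linearization error (Lemma~\ref{bound}). Since only neighboring coordinates interact,
each coordinate then converges by Donsker's theorem (Lemma~\ref{coord}). Tightness is
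obtained at the end, as a consequence of the convergence.

The general devices are classical. For Lyapunov supermartingales see Kushner~\cite{Kus},
and for iterating a nearest neighbor inequality against an {\em a priori\/} growth bound
see Lanford, Lebowitz and Lieb~\cite{LLL}. Treating the weak topology through
coordinates and a norm bound is already the idea of the tightness proof in \cite{G03}.

Section~\ref{Sfclt} constructs the limit and states the theorem, and
Section~\ref{Sproof} proves it. No result of \cite{G03,G05} is used.

\section{The functional central limit theorem}\label{Sfclt}

Let $w=(w(k))_{k\ge1}$ be positive weights such that $cw(k+1)\le w(k)\le dw(k+1)$ for
some $c,d>0$ and all $k\ge1$. We set $w(0)=w(1)$ and write this assumption in the
equivalent form
\begin{equation}\label{compw}
\exists\,\kappa\ge2:\qquad \kappa^{-1}w(k)\le w(k+1)\le\kappa\,w(k)\quad\text{for }k\ge0.
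\end{equation}
Let $L_2(w)$ be the Hilbert space of real sequences $x$ with $x(0)=0$ and
$\|x\|^2=\sum_{k\ge1}x(k)^2/w(k)<\infty$, and $(\cdot,\cdot)$ its scalar product. We
write $\mathcal V\cap\ell_1(w)$ for the set of $v$ in $\mathcal V$ with
$\sum_{k}v(k)/w(k)<\infty$.

Operations on sequences are termwise, and inequalities between sequences are meant for
all $k\ge1$. The letter $C$ denotes constants depending only on $\alpha,\beta,L$. We set
\[
\nb x(k)=|x(k-1)|+|x(k)|+|x(k+1)|,\qquad k\ge1.
\]
Then $(\nb x)^2\le3\,\nb(x^2)$, and (\ref{compw}) gives
\begin{equation}\label{sum}
\sum_{k\ge1}\frac{\nb x(k)}{w(k)}\le3\kappa\sum_{k\ge0}\frac{|x(k)|}{w(k)}.
\end{equation}

The derivative of $F$ at $v\in\mathcal V$ is the operator given by $\lin(v)x(0)=0$ and
\[
\lin(v)x(k)=\alpha Lv(k-1)^{L-1}x(k-1)-\bigl(\alpha Lv(k)^{L-1}+\beta\bigr)x(k)
+\beta x(k+1),\qquad k\ge1.
\]
It satisfies $|\lin(v)x|\le C\,\nb x$, so by (\ref{sum}) it is bounded on $L_2(w)$,
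uniformly in $v$.

Let $Z_0$ be a random element of $L_2(w)$. Let $W_{k,\pm}$, $k\ge1$, be independent
standard Brownian motions, independent of $Z_0$. Put $M_t(0)=0$ and
\begin{equation}\label{mart}
M_t(k)=W_{k,+}(\tau_{k,+}(t))-W_{k,-}(\tau_{k,-}(t)),\qquad
\tau_{k,\pm}(t)=\int_0^tF_\pm(u_s)(k)\,ds.
\end{equation}
The $M(k)$ are independent continuous centered Gaussian martingales with brackets
$\tau_{k,+}+\tau_{k,-}$, so $M$ is the noise of \cite{G03}. The Ornstein-Uhlenbeck
process starting at $Z_0$ is the solution of
\begin{equation}\label{ou}
Z_t=Z_0+\int_0^t\lin(u_s)Z_s\,ds+M_t,\qquad t\ge0.
\end{equation}
That it is well defined is shown in Section~2 of \cite{G03}; we include a proof.

\begin{thm}\label{limit}
Assume (\ref{compw}) and $u_0\in\mathcal V\cap\ell_1(w)$. Almost surely, (\ref{ou}) has a
unique solution which is locally bounded in $L_2(w)$. This solution is continuous in norm
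and is a measurable, nonanticipating function of $(Z_0,M)$.
\end{thm}

\begin{proof}
As $\dot u_t(k)\le\alpha u_t(k-1)$, the sum $\sigma_n(t)=\sum_{k=0}^nu_t(k)/w(k)$
satisfies $\dot\sigma_n\le\alpha\kappa\sigma_n$. Hence
$\sum_ku_t(k)/w(k)\le e^{\alpha\kappa t}\sum_ku_0(k)/w(k)$. Doob's inequality, the bound
$F_\pm(u_s)\le C\,\nb u_s$ and (\ref{sum}) give
\[
\EE\sum_{k\ge1}\sup_{t\le T}\frac{M_t(k)^2}{w(k)}
\le4\sum_{k\ge1}\frac{\tau_{k,+}(T)+\tau_{k,-}(T)}{w(k)}<\infty .
\]
So the coordinate expansion of $M$ a.s.\ converges in norm, locally uniformly in time,
and $M$ is continuous in norm. The operators $\lin(u_s)$ being uniformly bounded, Picard
iteration solves (\ref{ou}) path by path, and Gronwall's lemma gives uniqueness.
\end{proof}

We now give $L_2(w)$ its weak topology, and let $\mathcal D=\DD(\RR_+,L_2(w))$ be the
space of weakly right-continuous paths with weak left limits. Its Skorokhod topology
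(Jakubowski~\cite{Jak}, see also Janson~\cite{Jan}) is generated by the Skorokhod
pseudometrics attached to the seminorms $\max_{i\le m}|(h_i,\cdot)|$, for $m\ge1$ and
$h_1,\dots,h_m$ in $L_2(w)$. In other words, it is the coarsest topology making all the
maps $z\mapsto((h_i,z))_{i\le m}\in\DD(\RR_+,\RR^m)$ continuous. Convergence in law means
convergence of the expectations of all bounded continuous functions. A family of laws is
tight if for each $\varepsilon>0$ some compact set has mass at least $1-\varepsilon$ for
all of them.

\begin{thm}[Graham~\cite{G03}]\label{fclt}
Assume (\ref{compw}) and $u_0\in\mathcal V\cap\ell_1(w)$, and let the $R^N_0$ be random
elements of $\mathcal V^N$. Suppose that, for the weak topology of $L_2(w)$, the sequence
$(Z^N_0)_{N\ge L}$ is tight and converges in law to $Z_0$. Then in $\mathcal D$ the
sequence $(Z^N)_{N\ge L}$ is tight and converges in law to the solution $Z$ of
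(\ref{ou}).
\end{thm}

\section{The proof}\label{Sproof}

The assumptions of Theorem~\ref{fclt} hold throughout this section. We begin with
Taylor's formula for the rates.

\begin{lem}\label{taylor}
For $r$ in $\mathcal V^N$, $v$ in $\mathcal V$ and $z=\sqrt N(r-v)$,
\begin{align}
\sqrt N\,\bigl|F^N_\pm(r)-F_\pm(v)\bigr|&\le C\,(\nb z+\nb r),\label{first}\\
\bigl|\sqrt N\bigl(F^N(r)-F(v)\bigr)-\lin(v)z\bigr|&\le CN^{-1/2}\,\nb(z^2+r).\label{second}
\end{align}
\end{lem}

\begin{proof}
Let $a\in\{0,1/N,\dots,1\}$. The product $p_N(a)$ is unchanged if its factors are
replaced by their positive parts. The factor of index $i$ then lies in
$[(a-i/N)^+,a]$, and that of index $0$ equals $a$. Hence $|p_N(a)-a^L|\le L^2a/N$.
Moreover, for $b$ in $[0,1]$,
\[
|a^L-b^L|\le L|a-b|,\qquad |a^L-b^L-Lb^{L-1}(a-b)|\le L^2(a-b)^2 .
\]
Apply these bounds with $a=r(j)$ and $b=v(j)$ for $j=k-1,k$, and note that $F^N_-=F_-$
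is linear.
\end{proof}

The next lemma is the only estimate on the network that we need. Set
\[
Q^N_t=(Z^N_t)^2+R^N_t,\qquad V^N_t=\sum_{k\ge0}\frac{Q^N_t(k)}{w(k)}\ge\|Z^N_t\|^2 .
\]

\begin{lem}\label{bound}
There is $\gamma>0$ such that
$\displaystyle\lim_{b\to\infty}\,\sup_{N\ge L}\,
\PP\Bigl(\sup_{t\ge0}e^{-\gamma t}V^N_t>b\Bigr)=0$.
\end{lem}

\begin{proof}
Let $\mathcal L$ be the generator of $R^N$, and regard $Q^N_t(k)$ as a function of
$(t,R^N_t)$. It is constant for $k=0$. For $k\ge1$, a jump $\pm1/N$ of $R^N(k)$ changes
it by $\pm2N^{-1/2}Z^N(k)+1/N\pm1/N$. Therefore
\begin{equation}\label{drift}
(\partial_t+\mathcal L)\,Q^N_t
=2Z^N_t\sqrt N\bigl(F^N(R^N_t)-F(u_t)\bigr)+2F^N_+(R^N_t)\le C\,\nb Q^N_t ,
\end{equation}
where we used (\ref{first}), $2xy\le x^2+y^2$, $(R^N_t)^2\le R^N_t$ and
$F^N_+(R^N_t)\le\alpha\,\nb R^N_t$. Let $\gamma=3\kappa C$ with this $C$.

For $\delta>0$, define $V^{N,\delta}$ like $V^N$ but with the weights
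$w(k)+\delta\kappa^k$. These satisfy (\ref{compw}) with the same $\kappa$, and their
inverses are summable. For fixed $N$ and $\delta$, the function $V^{N,\delta}_t$ of
$(t,R^N_t)$ is thus bounded, with a bounded continuous time derivative, and
$(\partial_t+\mathcal L)V^{N,\delta}_t\le\gamma V^{N,\delta}_t$ by (\ref{drift}) and
(\ref{sum}). The total jump rate being bounded, Dynkin's formula shows that
$e^{-\gamma t}V^{N,\delta}_t$ is a nonnegative supermartingale. The maximal inequality
for such processes, applied on the event $\{V^N_0\le a\}$, gives
$\PP(V^N_0\le a,\ \sup_te^{-\gamma t}V^{N,\delta}_t>b)\le a/b$ for $a,b>0$. As
$V^{N,\delta}\uparrow V^N$ when $\delta\downarrow0$,
\begin{equation}\label{max}
\PP\Bigl(\sup_{t\ge0}e^{-\gamma t}V^N_t>b\Bigr)\le\PP(V^N_0>a)+\frac ab .
\end{equation}

It remains to bound $V^N_0$. For numbers $r\in N^{-1}\NN$ and $v\ge0$ we have
\begin{equation}\label{lattice}
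r\le2v+N(r-v)^2,
\end{equation}
because $r>2v$ forces $Nr\ge1$, and then $N(r-v)^2\ge Nr(r-2v)\ge r-2v$. Hence
\[
V^N_0\le2\|Z^N_0\|^2+2\sum_{k\ge0}u_0(k)/w(k).
\]
Weakly compact sets are bounded in norm, so the tightness of $(Z^N_0)$ implies that
$(V^N_0)$ is bounded in probability. Take $a=\sqrt b$ in (\ref{max}).
\end{proof}

The term $R^N$ in $Q^N$ is there because the variance of the noise in $L_2(w)$ involves
the weighted $\ell_1$ norm of the jump rates. The bound (3.10) in \cite{G03} concerns
their $L_2(w)$ norm, and (\ref{lattice}) supplies the $\ell_1$ control at no cost in the
hypotheses.

We now put all the processes on one probability space. Let $Y^N_{k,\pm}$, $k\ge1$, be
independent Poisson processes of rate $1$, independent of $R^N_0$. The equations
\begin{equation}\label{clock}
\begin{gathered}
R^N_t(k)=R^N_0(k)+\frac1NY^N_{k,+}\bigl(N\tau^N_{k,+}(t)\bigr)
-\frac1NY^N_{k,-}\bigl(N\tau^N_{k,-}(t)\bigr),\\
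\tau^N_{k,\pm}(t)=\int_0^tF^N_\pm(R^N_s)(k)\,ds,
\end{gathered}
\end{equation}
can be solved from one jump to the next, and the solution is the Markov chain with rates
(\ref{rates}). This is the random time change representation of Section~6.4 in \cite{EK}.
It applies here since the total rate is bounded and, from a given state, the first $n$
jumps can involve only finitely many coordinates.

By Donsker's theorem, $W^N_{k,\pm}(s)=N^{-1/2}(Y^N_{k,\pm}(Ns)-Ns)$ converges in law in
$\DD(\RR_+,\RR)$ to a standard Brownian motion. Coordinates are weakly continuous, so
$Z^N_0$ converges in law to $Z_0$ in the product space $\RR^\NN$. By independence,
$(Z^N_0,(W^N_{k,\pm})_{k,\pm})$ converges in law to $(Z_0,(W_{k,\pm})_{k,\pm})$ in a
countable product of Polish spaces. Skorokhod's representation theorem (Theorem~3.1.8 in
\cite{EK}) provides copies of these variables which converge almost surely. Brownian
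paths being continuous, we may therefore assume that a.s., for every $k\ge1$,
\begin{equation}\label{as}
Z^N_0(k)\to Z_0(k),\qquad W^N_{k,\pm}\to W_{k,\pm}\ \text{ locally uniformly}.
\end{equation}
These copies determine $R^N_0$ and the $Y^N_{k,\pm}$. We define $R^N$ from them by
(\ref{clock}), and $Z$ by (\ref{mart}) and (\ref{ou}). The laws of $Z^N$ and of $Z$ are
unchanged.

\begin{lem}\label{coord}
For all $k\ge1$ and $T>0$, $\ \sup_{t\le T}|Z^N_t(k)-Z_t(k)|\to0$ in probability.
\end{lem}

\begin{proof}
Put $M^N_t(k)=W^N_{k,+}(\tau^N_{k,+}(t))-W^N_{k,-}(\tau^N_{k,-}(t))$. By (\ref{clock}),
(\ref{ode}) and (\ref{ou}), in each coordinate $k\ge1$,
\begin{equation}\label{diff}
Z^N_t-Z_t=E^N_t+\int_0^t\lin(u_s)(Z^N_s-Z_s)\,ds,
\end{equation}
where
\[
E^N_t=(Z^N_0-Z_0)+(M^N_t-M_t)
+\int_0^t\Bigl\{\sqrt N\bigl(F^N(R^N_s)-F(u_s)\bigr)-\lin(u_s)Z^N_s\Bigr\}\,ds .
\]
We claim that each coordinate of each of these three terms tends to $0$ in probability,
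uniformly on $[0,T]$. For the first term this is (\ref{as}). By Lemma~\ref{bound},
$\sup_{t\le T}Q^N_t(j)$ is bounded in probability for each $j$, so (\ref{second}) settles
the third term. For the same reason, (\ref{first}) shows that
$\tau^N_{k,\pm}\to\tau_{k,\pm}$ in probability, uniformly on $[0,T]$. These clocks stay in
$I=[0,(\alpha+\beta)T]$, and dropping the indices $k,\pm$,
\[
|W^N(\tau^N(t))-W(\tau(t))|\le\sup_I|W^N-W|+|W(\tau^N(t))-W(\tau(t))| .
\]
So (\ref{as}) and the uniform continuity of $W$ on $I$ settle the second term.

Thus $\eta^N_n=\max_{1\le k\le n}\sup_{t\le T}|E^N_t(k)|$ tends to $0$ in probability for
each $n$. Let $\Delta^N_n(t)=\max_{k\le n}|Z^N_t(k)-Z_t(k)|$. From (\ref{diff}) and
$|\lin(v)x|\le C\,\nb x$ we get
\[
\Delta^N_n(t)\le\eta^N_n+C\int_0^t\Delta^N_{n+1}(s)\,ds,\qquad t\le T.
\]
Iterate this $m$ times, and use $x(k)^2\le w(0)\kappa^k\|x\|^2$ in the last term:
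\[
\sup_{t\le T}\Delta^N_n(t)\le e^{CT}\eta^N_{n+m}
+\frac{(CT)^m}{m!}\sqrt{w(0)\kappa^{n+m}}\;\sup_{t\le T}\|Z^N_t-Z_t\| .
\]
The supremum on the right is bounded in probability, by Lemma~\ref{bound} and
Theorem~\ref{limit}, and its coefficient tends to $0$ as $m\to\infty$. Let $N\to\infty$
and then $m\to\infty$.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{fclt}]
Only a change of topology is left. By Lemma~\ref{coord}, $Z^N$ converges to $Z$ in
probability, hence in law, in the Polish space $\mathcal X=\DD(\RR_+,\RR^\NN)$. Like any
sequence converging in law in a Polish space, it is tight there. Let
\[
A_b=\bigl\{z\in\mathcal X:\ z_t\in L_2(w)\text{ and }\|z_t\|^2\le be^{\gamma t}
\text{ for all }t\ge0\bigr\}.
\]
This set is closed in $\mathcal X$, because the norm is lower semicontinuous for the
product topology, convergence in $\mathcal X$ implies convergence at a dense set of
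times, and paths are right-continuous. Given $\varepsilon>0$, Lemma~\ref{bound} provides
$b$ such that $\PP(Z^N\in A_b)\ge1-\varepsilon$ for all $N$. As $A_b$ is closed,
$\PP(Z\in A_b)\ge1-\varepsilon$ as well.

Finitely supported sequences are dense in $L_2(w)$. So on any ball, each functional
$(h,\cdot)$ is a uniform limit of finite linear combinations of coordinates. It follows
that $A_b\subset\mathcal D$, and also that this inclusion is continuous when $A_b$ has
the topology of $\mathcal X$. Indeed, if $z^n\to z$ in $A_b$, there are increasing
homeomorphisms $\lambda_n$ of $\RR_+$ such that $\lambda_n(t)\to t$ and
$z^n_{\lambda_n(t)}(k)\to z_t(k)$ for every $k$, locally uniformly in $t$. Then
$(h,z^n_{\lambda_n(t)})\to(h,z_t)$ locally uniformly for every $h$, with the same
$\lambda_n$, and so $z^n\to z$ in $\mathcal D$. In particular $Z^N$ and $Z$, which a.s.\
lie in $\bigcup_{b\in\NN}A_b$, are Borel random elements of $\mathcal D$.

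Let $\Gamma\subset\mathcal X$ be compact with $\PP(Z^N\in\Gamma)\ge1-\varepsilon$ for all
$N$. Then $\Gamma\cap A_b$ is compact in $\mathcal D$ and contains $Z^N$ with probability
at least $1-2\varepsilon$. This proves tightness.

Finally let $f:\mathcal D\to[0,1]$ be continuous. Its restriction to the closed set $A_b$
is continuous for the topology of $\mathcal X$, and by Tietze's theorem extends to a
continuous $g:\mathcal X\to[0,1]$. Hence
\[
\limsup_{N\to\infty}|\EE f(Z^N)-\EE f(Z)|
\le2\varepsilon+\lim_{N\to\infty}|\EE g(Z^N)-\EE g(Z)|=2\varepsilon .
\]
Since $\varepsilon$ is arbitrary, $Z^N$ converges in law to $Z$ in $\mathcal D$.
\end{proof}

\end{document}
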